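# Universal approximation of invariant maps from few copies of a representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weyl's polarization theorem leads to invariant networks in which each neuron forms $r$ linear combinations of $M$ input vectors from $\mathbb R^N$ and evaluates polynomial invariants of $k$ of them at a time. The theorem prescribes $k=r=N$. We determine how small these two numbers can be. First, for a compact group of rank $\rho$ one can take $k=2\rho+1$ in every representation, and this bound is optimal. It follows from an exact superposition theorem of Kolmogorov type for invariant and equivariant maps. Second, we describe the limit points of the networks for every $r$ and show that they are universal if and only if $r\ge\min(N,M)$. In particular, a permutation-invariant ansatz with $r=1$, stated to be universal by Yarotsky, is not. Finally, we show that every continuous function of $N$ unordered points in $\mathbb R^M$ is a sum of $2NM+1$ continuous functions of $M$ sorted projections each. The directions within a term must be nearly dependent. Orthogonal directions require $(N!)^{M-1}$ terms, and for fixed $M$ polynomially many terms become possible at condition number $N^2$, up to a logarithm.

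## 1 Introduction

### 1.1 Motivation

The input of an invariant model often consists of many copies of one representation. A cloud of $N$ points in $\mathbb R^M$ consists of $M$ copies of the permutation representation of $S_N$. A band-limited spherical signal with $M$ channels consists of $M$ copies of a representation of $\mathrm{SO}(3)$. In general, a compact group $\Gamma$ acts on $W=\mathbb R^N$, and the input is an $N\times M$ matrix $X$ with columns in $W$.

Yarotsky [1] proposed to exploit this structure by *polarization*. Each neuron has its own matrix $A$ and applies an activation function to a linear combination of generating invariants of $XA$. By Weyl's theorem, the model is *complete*, i.e. approximates every continuous invariant map, if $A$ has $N$ columns [1, Proposition 2.5]. This requires the invariants of $N$ copies of $W$, which are seldom known. For the symmetric group, [1, Theorem 2.4] states that one column is enough.

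The number of columns plays two roles here. It is the number $r$ of vectors that a neuron receives, and it is the number $k$ of vectors that enter a single invariant. We separate these roles and ask how small each number can be.

Some restriction on $r$ is unavoidable. Let $N=M=2$. Every function of the form $F(Xa)$, $a\in\mathbb R^2$, is annihilated by
$$\Omega=\frac{\partial^2}{\partial x_{11}\partial x_{22}}-\frac{\partial^2}{\partial x_{12}\partial x_{21}}$$
in the sense of distributions. This property survives sums and locally uniform limits. But $(\det X)^2$ is $S_2$-invariant, and $\Omega(\det X)^2=6\det X$. So Theorem 2.4 of [1] fails as stated. The reason is that polarized power sums generate the invariants as an algebra, whereas the proof needs polynomials in a single projection to span them linearly.

The obvious repair is to give each neuron enough projections to determine the point cloud. Their number must then grow with $N$. We will see that this is wasteful: three projections per neuron suffice for any number of points in $\mathbb R^3$.

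### 1.2 Related work

Polarizations from one copy generally do not generate the invariants of several copies [3, 4]. Draisma, Kemper and Wehlau [5] proved that for *finite* groups they nevertheless separate orbits. Domokos and Szabó [6] studied separation by invariants of a few of the original columns. Their bound, the Helly dimension, is finite for compact Lie groups, but is unbounded already among finite abelian groups. For orbits in general position they obtained the bound $\dim\Gamma+2$ by fixing a block of columns with finite stabilizer. We use a similar block. Our bound $2\rho+1$ applies to all orbits, and its case $\rho=0$ recovers the separation result of [5] over $\mathbb R$.

Universality of models on sets is usually deduced from an injective invariant embedding, such as sum pooling [7] or sorted projections [8]. To separate all clouds, $N(M-1)+1$ sorted projections suffice and more than $(M-1)\log_2N$ are necessary [9]; see [10] for sharper results in the plane. Our number $\min(N,M)$ is below this lower bound for large $N$, because no single term of our model has to separate orbits. Finitely many sorting directions also occur in the weighted frames of [11], where whole points are reordered along each direction. Our semialgebraic dimension count is modelled on [12].

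Closures of spans of ridge functions were described by differential equations in [13]. Pacini et al. [14] applied this idea to invariant networks with one hidden layer. The equation $\Omega f=0$ is John's ultrahyperbolic equation [15]. The part of Section 3 that concerns differential equations is an instance of this classical method. What is new there is that invariants of $2\rho+1$ copies reach all invariant solutions.

The principle that each point should be handled correctly by a majority of the terms comes from Kolmogorov's superposition theorem [16]. We use it in the dual form due to Sternfeld [17].

### 1.3 Contribution of this paper

- In Section 2 we write every continuous equivariant map exactly as a sum of $2NM+1$ terms built from invariants of $2\rho+1$ copies of $W$ (Theorem 2.1). Thus one copy suffices for finite groups, and three copies suffice for $\mathrm{SO}(3)$ at any bandwidth.
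- In Section 3 we find the limit points of polarized networks (Theorem 3.1). The threshold $r=\min(N,M)$ is sharp for every group, and the bound $k=2\rho+1$ is sharp for every rank (Proposition 3.1).
- In Section 4 we specialize to $S_N$. We correct the ansatz of [1] (Theorem 4.1), give an explicit superposition with a single outer function (Theorem 4.2), and bound the number and the conditioning of its terms from both sides (Theorem 4.3). We also show that no polynomial identity can yield our threshold for large $N$ (Proposition 4.1).

## 2 Compact groups and exact superpositions

We define the model in Section 2.1, prepare the necessary lemmas in Section 2.2, and prove the superposition theorem in Section 2.3.

### 2.1 Polarized networks

Let $\Gamma$ be a compact group acting orthogonally on $W=\mathbb R^N$, and let $U$ be another finite-dimensional real $\Gamma$-module. We identify $V=W^M$ with the space of $N\times M$ matrices. The Euclidean norm of vectors and matrices is denoted by $|\cdot|$. Let $\rho$ be the rank of the image of $\Gamma$ in $\mathrm O(N)$, i.e. the dimension of its maximal torus. We fix a continuous non-polynomial function $\sigma:\mathbb R\to\mathbb R$. Approximation always means uniform approximation on compact sets.

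Let $1\le k\le r$. Choose generators $f_1,\dots,f_{N_{\rm inv}}$ of the algebra of polynomial invariants on $W^k$. Since $\Gamma$ is compact, they separate the orbits in $W^k$. Choose also generators $g_1,\dots,g_{N_{\rm eq}}$ of the module of polynomial equivariants $W^k\to U$. In the invariant case $U=\mathbb R$ we take the single generator $1$. For $Y=(y_1,\dots,y_r)\in W^r$ put
$$\Phi(Y)=\big(f_s(y_1,\dots,y_{k-1},y_i)\big)_{s\le N_{\rm inv},\ k\le i\le r}\in\mathbb R^\nu,\qquad \Pi(Y)=\big(y_1,\dots,y_k,\Phi(Y)\big).$$
The map $\Pi:W^r\to W^k\oplus\mathbb R^\nu$ is equivariant, with $\Gamma$ acting trivially on $\mathbb R^\nu$.

**Definition 2.1.** A **$(k,r)$-network** is a finite linear combination of maps
$$X\mapsto g_j(y_1,\dots,y_k)\,\sigma\big(\langle w,\Phi(Y)\rangle+h\big),\qquad Y=XA,\tag{2.1}$$
each with its own index $j$, weights $w\in\mathbb R^\nu$, $h\in\mathbb R$, and matrix $A\in\mathbb R^{M\times r}$.

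For $k=r=N$ this is the model of [1, Propositions 2.5 and 2.7] on $W^M$.

By [1, Proposition 2.4], a continuous equivariant map on a finite-dimensional module can be approximated by linear combinations of terms $g\,\sigma(\ell+h)$. Here $g$ is a generating equivariant and $\ell$ is a linear combination of generating invariants. Applying this to $W^k\oplus\mathbb R^\nu$, we obtain:

(A) *If $F:W^k\oplus\mathbb R^\nu\to U$ is continuous and equivariant, then $X\mapsto F(\Pi(XA))$ can be approximated by $(k,r)$-networks.*

### 2.2 Preliminary considerations

In this subsection $r=M$, and we replace $\Gamma$ by its image in $\mathrm O(N)$. This image is a Lie group and a real algebraic set [18]. We write $\Gamma_Y$ for the stabilizer of a matrix $Y$, and $\mathfrak g_Y=\{Z\in\mathfrak g:ZY=0\}$ for its Lie algebra.

The map $X\mapsto\Pi(XA)$ is usually far from injective, since it forgets how the last columns of $XA$ are positioned relative to each other. Our plan is to make these columns of $A$ nearly parallel. For most $X$, the lost information can then be restored by moving the columns of $XA$ as close together as possible.

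#### 2.2.1 Majorities

The first lemma explains why it is enough to treat most $X$.

**Lemma 2.1.** *Let $K\subset V$ be compact. For $t=1,\dots,T$, let $\pi_t:K\to\mathbb R^n$ be a continuous map that is injective on a Borel set $G_t\subset K$. Suppose that each point of $K$ lies in more than half of the sets $G_t$. Then every $f\in C(K)$ equals $\sum_tF_t\circ\pi_t$ for some $F_t\in C(\mathbb R^n)$.*

*Proof.* Consider the operator $(F_t)\mapsto\sum_tF_t\circ\pi_t$ from $\bigoplus_tC(\pi_tK)$ to $C(K)$. Its adjoint sends a signed measure $\mu$ to the push-forwards $\pi_{t*}\mu$. On compact subsets of $G_t$ the map $\pi_t$ is a homeomorphism onto its image. By inner regularity it therefore preserves the total variation of $\mu|_{G_t}$. Hence
$$\sum_t\|\pi_{t*}\mu\|\ge\sum_t\big(|\mu|(G_t)-|\mu|(K\setminus G_t)\big)\ge\|\mu\|.$$
An operator between Banach spaces whose adjoint is bounded below is surjective. It remains to extend the $F_t$ by Tietze's theorem. ∎

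#### 2.2.2 Stabilizers

The first $k-1$ columns of $A$ will reduce the lost information to a finite choice. This is where the rank enters.

**Lemma 2.2.** *Let $X\in V$ and $j\ge2\rho$. Then $\mathfrak g_{XB}=\mathfrak g_X$ for all $B\in\mathbb R^{M\times j}$ outside a proper algebraic subset.*

*Proof.* We always have $\mathfrak g_{XB}\supset\mathfrak g_X$. Strict inclusion means that $Z\mapsto ZXB$ has smaller rank than $Z\mapsto ZX$, which is an algebraic condition on $B$. So it suffices to find one suitable $B$. Let $E$ be the column space of $X$. We prove the following by induction on $\rho$:

*If $H\subset\mathrm O(N)$ is a closed subgroup of rank $\rho$ with Lie algebra $\mathfrak h$, then there are at most $2\rho$ vectors in $E$ whose common annihilator in $\mathfrak h$ annihilates $E$.*

For $\rho=0$ we have $\mathfrak h=0$, so let $\rho\ge1$. If the stabilizer of some pair $u,v\in E$ has rank less than $\rho$, apply the induction hypothesis to this stabilizer and append $u,v$.

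Otherwise, for any $u,v\in E$ the annihilators $\mathfrak h_u,\mathfrak h_v$ both contain the Lie algebra $\mathfrak t$ of some maximal torus of $H$. The algebra $\mathfrak h_{\mathbb C}$ is the orthogonal sum of $\mathfrak t_{\mathbb C}$ and one-dimensional root spaces with distinct roots. A subalgebra containing $\mathfrak t_{\mathbb C}$ is thus the sum of $\mathfrak t_{\mathbb C}$ and some of these spaces. It follows that the orthogonal projectors $P_u,P_v$ onto $\mathfrak h_u,\mathfrak h_v$ commute.

Choose $u\in E$ with $\dim\mathfrak h_u$ minimal. For $v\in E$ near $u$ the map $Z\mapsto Zv$ has constant rank, so $\|P_v-P_u\|<1$. The difference of two commuting orthogonal projectors has eigenvalues in $\{0,\pm1\}$, whence $P_v=P_u$. Thus $\mathfrak h_u$ annihilates a neighborhood of $u$ in $E$, and so all of $E$. ∎

#### 2.2.3 Nearly parallel columns

Assume now that $2\rho+1\le k\le M$. Let $B\in\mathbb R^{M\times(k-1)}$ and a unit vector $a\in\mathbb R^M$ be such that $(B,a)$ has independent columns. For $k=1$ the block $B$ is empty and $\Gamma_{XB}=\Gamma$. Take an orthonormal basis $u_{k+1},\dots,u_M$ of the orthogonal complement of these columns. For $\epsilon>0$ define the invertible matrix
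$$A=(B,\ a,\ a+\epsilon u_{k+1},\ \dots,\ a+\epsilon u_M).\tag{2.2}$$

For an orthogonal matrix $\gamma$, the kernel and the range of $1-\gamma$ are orthogonal. Hence, for some $C\ge1$,
$$|\langle y,(1-\gamma)z\rangle|\le C\,|(1-\gamma)y|\,|(1-\gamma)z|,\qquad y,z\in W.\tag{2.3}$$
Conjugating $\gamma$ in $\Gamma$ does not affect this inequality. The stabilizers of points of $W^{k-1}$ form finitely many conjugacy classes [19, Ch. IV], and each has finitely many connected components. We can therefore fix one $C$ such that *every component of every such stabilizer contains an element satisfying (2.3)*.

Put
$$\mathcal D(X,B)=\Big\{\frac{X-\gamma X}{|X-\gamma X|}:\ \gamma\in\Gamma_{XB},\ \gamma X\ne X\Big\}.$$
If $\mathfrak g_{XB}=\mathfrak g_X$, then the identity component of $\Gamma_{XB}$ fixes $X$, so this set is finite. We call $X$ **good** for the matrix (2.2) if
$$\mathfrak g_{XB}=\mathfrak g_X\quad\text{and}\quad|Da|>2C\epsilon\ \text{ for all }D\in\mathcal D(X,B).$$
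The good $X$ form a semialgebraic, hence Borel, set.

**Lemma 2.3.** *The map $X\mapsto\Pi(XA)$ is injective on the set of good $X$.*

*Proof.* The value $\Pi(XA)$ determines $XB$, the group $H=\Gamma_{XB}$ and the vector $y=Xa$. Since the $f_s$ separate orbits, it also determines the $H$-orbit of each column $y_i=y+\epsilon Xu_i$, $i>k$. We claim that for good $X$ the vector $y_i$ is the unique point of this orbit nearest to $y$. This recovers $XA$, and hence $X$.

Let $\gamma\in H$ and $\gamma y_i\ne y_i$, so that $\gamma X\ne X$. The matrix $\gamma X$ depends only on the component of $H$ containing $\gamma$, so we may assume (2.3). Then
$$\begin{aligned}|\gamma y_i-y|^2-|y_i-y|^2&=2\langle y,(1-\gamma)y_i\rangle\\&=|(1-\gamma)y|^2+2\epsilon\langle y,(1-\gamma)Xu_i\rangle\\&\ge|(1-\gamma)Xa|\,\Big(|(1-\gamma)Xa|-2C\epsilon\,|(1-\gamma)X|\Big)>0.\qquad∎\end{aligned}$$

**Lemma 2.4.** *For every $T$ there are matrices $A_1,\dots,A_T$ of the form (2.2), with a common $\epsilon$, such that each $X\in V$ is good for all but at most $NM$ of them.*

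*Proof.* We use the dimension theory of semialgebraic sets [20]. "Generic" means outside a semialgebraic set of positive codimension, and a set of negative dimension is empty. Projections and closures do not increase dimension, and the formula for dimensions of fibers gives the following principle.

(G) *Let $Z$ and $\mathcal S\subset Z\times\mathbb R^n$ be semialgebraic. If the fiber of $\mathcal S$ over each $z\in Z$ has codimension at least $c$ in $\mathbb R^n$, then its fiber over a generic point of $\mathbb R^n$ has dimension at most $\dim Z-c$.*

Write $d=NM$.

**1. Choice of $B_t$.** For $I\subset\{1,\dots,T\}$, let $V_I$ be the set of $X$ such that $\mathfrak g_{XB_t}\ne\mathfrak g_X$ exactly for $t\in I$. For fixed $X$, Lemma 2.2 shows that this condition on $(B_1,\dots,B_T)$ has codimension at least $|I|$. By (G), we can fix matrices $B_t$ with independent columns such that $\dim V_I\le d-|I|$ for all $I$.

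**2. Choice of $a_t$.** Let $I,J$ be disjoint index sets with $|I|\le d$ and $|I|+|J|=d+1$. Let $Z_{I,J}$ be the closure of
$$\big\{(D_t)_{t\in J}:\ \text{for some }X\in V_I,\ D_t\in\mathcal D(X,B_t)\text{ for all }t\in J\big\}.$$
Each $X\in V_I$ contributes finitely many tuples, so $\dim Z_{I,J}\le d-|I|<|J|$. The set $Z_{I,J}$ is compact and consists of tuples of matrices of norm one. For any such tuple, the equations $D_ta_t=0$, $t\in J$, define a set of codimension at least $|J|$ in the space of $(a_1,\dots,a_T)$.

By (G), for generic $a_1,\dots,a_T$ no tuple in any $Z_{I,J}$ satisfies these equations. Fix such vectors, with $a_t$ outside the column space of $B_t$, and normalize them.

**3. Choice of $\epsilon$.** By compactness there is $\eta>0$ such that $\max_{t\in J}|D_ta_t|\ge\eta$ on every $Z_{I,J}$. Take $\epsilon<\eta/(2C)$.

Any $X$ lies in some $V_I$ with $|I|\le d$. Suppose that it fails to be good for $d+1$ indices. Then there is a set $J$ as in Step 2 and matrices $D_t\in\mathcal D(X,B_t)$ with $|D_ta_t|\le2C\epsilon<\eta$ for all $t\in J$. This contradicts the choice of $\eta$. ∎

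### 2.3 The main result

**Theorem 2.1.** *Let $2\rho+1\le k\le M$ and $T=2NM+1$. There are invertible $M\times M$ matrices $A_1,\dots,A_T$ with the following property. For every module $U$, every continuous equivariant $f:V\to U$ and every compact $K\subset V$, there are continuous equivariant maps $F_t:W^k\oplus\mathbb R^\nu\to U$ such that*
$$f(X)=\sum_{t=1}^TF_t\big(\Pi(XA_t)\big),\qquad X\in K.\tag{2.4}$$
*If $f$ is invariant, the terms can be taken to be continuous functions of $\Phi(XA_t)$ alone.*

*Proof.* Take the matrices from Lemma 2.4 and enlarge $K$ to an invariant compact set. Each point is good for more than half of the $A_t$. By Lemma 2.3, we can apply Lemma 2.1 to the maps $\pi_t(X)=\Pi(XA_t)$ and to each component of $f$. This gives (2.4) with continuous $F_t$. Since $f$ and the $\pi_t$ are equivariant, (2.4) remains true when $F_t(z)$ is replaced by the Haar average $\int_\Gamma\gamma^{-1}F_t(\gamma z)\,d\gamma$.

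For the last claim, note that $\Phi(Y)$ determines the orbit of $\Pi(Y)$. An invariant term is thus constant on the fibers of $X\mapsto\Phi(XA_t)$. Since $K$ is compact, the term factors continuously through this map. ∎

In particular, *polarizations of the invariants of $2\rho+1$ copies separate the orbits on any number of copies.*

We remark that the $M$ columns cannot be replaced by fewer, even with a larger finite $T$. Each term would then be constant along some direction in $V$, so a fixed product of directional derivatives would annihilate all the sums. No such product annihilates the invariant function $e^{|X|^2}$ on a ball.

## 3 Limit points of polarized networks

We now let the matrices $A$ vary freely and allow any number $r$ of columns. Section 3.1 describes what the networks approximate, and Section 3.2 deduces the sharp conditions for completeness.

### 3.1 The differential equations

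For a set $I$ of rows and a set $J$ of columns of equal size, let $\Delta_{I,J}(X)$ be the corresponding minor. Consider the system
$$\Delta_{I,J}(\partial)f=0\qquad\text{for all }|I|=|J|=r+1,\tag{3.1}$$
understood componentwise in the sense of distributions. It is empty if $r\ge\min(N,M)$.

**Theorem 3.1.** *Let $\min(r,2\rho+1)\le k\le r$. A map $f:V\to U$ can be approximated by $(k,r)$-networks if and only if it is continuous, equivariant, and satisfies (3.1).*

*Proof.* **Necessity.** Continuity, equivariance and (3.1) all pass to locally uniform limits. So we need only check (3.1) for $F(XA)$ with $F$ continuous. By the Stone–Weierstrass theorem it suffices to take $F(Y)=e^{\langle\Theta,Y\rangle}$. Then $F(XA)=e^{\langle\Theta A^\top,X\rangle}$. The operator $\Delta_{I,J}(\partial)$ multiplies this function by $\Delta_{I,J}(\Theta A^\top)$, which vanishes because $\operatorname{rank}\Theta A^\top\le r$.

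**Sufficiency.** Fix an invariant compact set $K$.

**1. Reduction to polynomials.** The mollifications of $f$ are smooth solutions of (3.1). By the Malgrange–Ehrenpreis approximation theorem [21, §7.6], every smooth solution on $\mathbb R^n$ of a constant-coefficient system $P(\partial)u=0$ is a $C^\infty$ limit of linear combinations of exponential-polynomial solutions. These solutions are entire. The operators in (3.1) are homogeneous, so each homogeneous Taylor component of an entire solution is again a solution. Taking real parts, we approximate the components of $f$ on $K$ by real polynomial solutions.

**2. Polynomial solutions.** Equip the forms of degree $n$ on $V$ with the scalar product $(p,q)=p(\partial)q$. Let $\mathcal I_n$ be the degree-$n$ part of the ideal $\mathcal I$ generated by the minors of order $r+1$. The solutions of degree $n$ form the space $\mathcal I_n^\perp$.

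By the second fundamental theorem of invariant theory [2], $\mathcal I$ consists of all polynomials vanishing on the matrices of rank at most $r$. Since $(p,\langle\Xi,\cdot\rangle^n)=n!\,p(\Xi)$, the space $\mathcal I_n^\perp$ is spanned by the powers $\langle\Xi,X\rangle^n$ with $\operatorname{rank}\Xi\le r$. Each such $\Xi$ equals $\Theta A^\top$ with $A\in\mathbb R^{M\times r}$. Hence $f$ is approximated on $K$ by finite sums $\sum_iP_i(XA_i)$ with polynomial maps $P_i:W^r\to U$.

**3. Symmetrization.** Replace $P_i(Y)$ by $\int_\Gamma\gamma^{-1}P_i(\gamma Y)\,d\gamma$. This makes $P_i$ equivariant and does not increase the error, measured in an invariant norm on $U$.

**4. Reduction to $k$ copies.** If $k=r$, then $P_i(Y)$ is already an equivariant function of $\Pi(Y)$. Otherwise $k\ge2\rho+1$, and Theorem 2.1 applied to $W^r$ gives
$$P_i(XA_i)=\sum_tF_{it}\big(\Pi(XA_iA'_t)\big),\qquad X\in K,$$
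with $r\times r$ matrices $A'_t$. In both cases (A) finishes the proof. ∎

### 3.2 Optimality of the two thresholds

**Proposition 3.1.**

1. *If $r\ge\min(N,M)$ and $k=\min(r,2\rho+1)$, then $(k,r)$-networks approximate all continuous equivariant maps $V\to U$.*
2. *If $r<\min(N,M)$, then for every $\Gamma$ and $k$ some invariant polynomial cannot be approximated.*
3. *Let $\Gamma=\mathrm{SO}(2\rho+1)$ with $\rho\ge1$, let $W$ contain the standard module, and let $M\ge2\rho+1$. If $k\le2\rho$, then for every $r$ some invariant polynomial cannot be approximated.*

*Proof.* Statement 1 is contained in Theorem 3.1.

For statement 2, let $X_J$ consist of $r+1$ columns of $X$ and put $p=\det(X_J^\top X_J)=\sum_I\Delta_{I,J}^2$. This is a nonzero $\mathrm O(N)$-invariant form. Every solution of (3.1) is annihilated by $p(\partial)$, but $p(\partial)p>0$.

For statement 3, restrict to inputs whose columns lie in the standard module. Any $2\rho$ vectors in $\mathbb R^{2\rho+1}$ are fixed by a reflection, so their orbits under $\mathrm{SO}(2\rho+1)$ and $\mathrm O(2\rho+1)$ coincide. The restricted invariant networks are therefore $\mathrm O(2\rho+1)$-invariant. They cannot approximate the determinant of the first $2\rho+1$ columns. ∎

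## 4 The symmetric group $S_N$

In this section $\Gamma=S_N$ permutes the rows $x_1,\dots,x_N\in\mathbb R^M$ of $X$, and $N,M\ge2$. We have $\rho=0$ and take $k=1$, with the power sums $f_s(y)=\sum_ny_n^s$, $1\le s\le N$. Then $\Phi(Y)$ carries the same information as the matrix $\operatorname{sort}(Y)$, obtained by sorting each column of $Y$ separately in increasing order.

### 4.1 The ansatz with two hidden layers

Consider the expressions
$$\widehat f(X)=\sum_{t=1}^{T_1}c_t\,\sigma\Big(\sum_{i=1}^r\sum_{q=1}^{T_2}w_{iqt}\sum_{n=1}^N\sigma\big(b_q\langle a_{ti},x_n\rangle+e_q\big)+h_t\Big),\tag{4.1}$$
with $r$ fixed and $T_1,T_2$ arbitrary. For $r=1$ this is the ansatz of [1, Theorem 2.4].

**Theorem 4.1.** *The expressions (4.1) approximate exactly the continuous $S_N$-invariant solutions of (3.1). In particular, they are complete if and only if $r\ge\min(N,M)$.*

*Proof.* The $t$-th term is a continuous invariant function of $X(a_{t1},\dots,a_{tr})$, so the necessity argument of Theorem 3.1 applies. Conversely, each power $y^s$ can be approximated on an interval by linear combinations of functions $\sigma(b_qy+e_q)$ [22]. Hence (4.1) approximates every $(1,r)$-network. Now use Theorem 3.1 and Proposition 3.1. ∎

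The completeness results for polarized networks in [1] are derived from polynomial identities. When $N$ is large compared with $M$, Theorem 4.1 cannot be obtained in that way.

**Proposition 4.1.** *Let $d\ge1$ satisfy $\binom{d+M-1}{M-1}>r$, and let $N\ge2d(r+1)$. Then the polynomials in $\Phi(XA)$, $A\in\mathbb R^{M\times r}$, do not span the polynomial invariants. Thus spanning requires $r\ge cN^{1-1/M}$, where $c>0$ depends only on $M$.*

*Proof.* Choose distinct multi-indices $\alpha_0,\dots,\alpha_r$ of degree $d$. For a polynomial $u$ on $\mathbb R^M$ put
$$\delta(u)=\det\big(\partial^{\alpha_i+\alpha_j}u(0)\big)_{i,j=0}^r.$$
If $u$ is a function of $\langle a,x\rangle$, the matrix has rank at most one. So $\delta$ vanishes on sums of $r$ such functions. It does not vanish for $u_0(x)=\mathbb E\langle z,x\rangle^{2d}$ with $z$ standard Gaussian, since the matrix is then a positive multiple of the Gram matrix of the monomials $z^{\alpha_i}$.

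Put $\varphi=e^u$. Each matrix entry is a form of degree $2d$ in the Taylor coefficients of $\varphi$, divided by $\varphi(0)^{2d}$. Hence $\varphi(0)^N\delta(u)$ is a form of degree $N$ in these coefficients. Equivalently, there is a fixed linear combination $L$ of derivatives at $0\in V$ such that
$$L\Big(\exp\sum_nu(x_n)\Big)=e^{Nu(0)}\delta(u)\qquad\text{for all }u.$$
Take $u=\sum_{i\le r}\sum_sw_{is}\langle a_i,x\rangle^s$ and differentiate in $w$ at $0$. We see that $L$ annihilates every polynomial in $\Phi(XA)$. But $L$ does not annihilate the high-degree Taylor polynomials of the invariant function $\exp\sum_nu_0(x_n)$. The last claim follows by taking $d$ of order $r^{1/(M-1)}$. ∎

### 4.2 An explicit superposition

For $S_N$, Theorem 2.1 holds on the whole space, with a single outer function given by a convergent series.

**Theorem 4.2.** *Let $T\ge2NM+1$. There are invertible matrices $A_1,\dots,A_T$ such that for every continuous invariant $f:V\to\mathbb R$ there is a unique continuous invariant $g:V\to\mathbb R$ with*
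$$f(X)=Qg(X):=\frac1T\sum_{t=1}^Tg\big(\operatorname{sort}(XA_t)\,A_t^{-1}\big),\qquad X\in V.$$
*Moreover, $g=\sum_{j\ge0}(1-Q)^jf$, and the series converges geometrically on every ball.*

*Proof.* Take $A_t=(a_t,a_t+\epsilon u_{t2},\dots,a_t+\epsilon u_{tM})$ from Lemma 2.4 and put $R_tX=\operatorname{sort}(XA_t)A_t^{-1}$. The maps $R_t$ are continuous and invariant. If $XA_t=(y_1,\dots,y_M)$, then orthonormality of $a_t,u_{t2},\dots,u_{tM}$ gives
$$|X|^2=|y_1|^2+\epsilon^{-2}\sum_{i\ge2}|y_i-y_1|^2.$$
Sorting two vectors does not increase their distance, so $|R_tX|\le|X|$. Hence $Q$ acts on the continuous invariant functions on each closed ball centered at $0$.

Suppose that $X$ is good for $A_t$. Applying the definition to transpositions, we get
$$|\langle a_t,x_n-x_{n'}\rangle|>\epsilon|x_n-x_{n'}|\qquad\text{whenever }x_n\ne x_{n'}.\tag{4.2}$$
Under this condition one permutation sorts all the columns of $XA_t$, so $g(R_tX)=g(X)$ for invariant $g$.

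For each $X$, condition (4.2) fails for at most $b=NM$ indices. Therefore $\|1-Q\|\le2b/T<1$ in the uniform norm on each of these balls. The Neumann series inverts $Q$ there, and the inverses on different balls agree. ∎

### 4.3 The number of terms and their conditioning

Call a family of invertible matrices $A_1,\dots,A_T$ **complete** if the sums $\sum_tF_t(\operatorname{sort}(XA_t))$ with continuous $F_t$ approximate all continuous invariant functions. Call it **exact** if every such function equals such a sum on any given compact set.

The families constructed above have large condition numbers $\|A_t\|\|A_t^{-1}\|$. We now show that this cannot be avoided.

**Theorem 4.3.** *There are $c_1,c_2>0$, depending only on $M$, such that the following holds.*

1. *Every complete family has $T>N/2$.*
2. *Every complete family of orthogonal matrices has $T\ge(N!)^{M-1}$.*
3. *If $\kappa\ge N$, every exact family with condition numbers at most $\kappa$ has $T\ge\exp(c_1N^2/\kappa)$.*
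4. *There is an exact family with condition numbers at most $c_2N^2$ and $T\le c_2N^2\log N$.*

Let $H_t\cong(S_N)^M$ be the group of linear maps of $V$ that permute the entries of each column of $XA_t$ independently. It preserves volume, contains $S_N$ as the diagonal subgroup, and leaves the $t$-th term invariant. Statement 3 rests on the following lemma, which we prove in Appendix A.

**Lemma 4.1.** *Let $K\subset V$ be an $S_N$-invariant compact set of positive volume, and let $\mu$ be the normalized Lebesgue measure on $K$. Put $n_t(X)=\#\{h\in H_t:hX\in K\}$. If the family is exact, then*
$$\sum_{t=1}^T\int_K\frac{N!}{n_t}\,d\mu\ge1.$$

*Proof of Theorem 4.3.*

**1. Arbitrary matrices.** Suppose that $2T\le N$. Let $v_t,v_t'$ be the first two rows of $A_t^{-1}$. The pairs $\{z_t,z_t+v_t+v_t'\}$ and $\{z_t+v_t,z_t+v_t'\}$ have the same sorted projections on the columns of $A_t$. Choose the $z_t$ so that all $4T$ points are distinct.

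Taking one pair for each $t$ and adding $N-2T$ zero rows, we obtain $2^T$ different clouds. The $t$-th term does not depend on the $t$-th choice. So the alternating sum of the values at these clouds annihilates every term. It does not annihilate all continuous invariant functions.

**2. Orthogonal matrices.** Let $\mathcal P_d$ be the space of polynomials on $V$ of degree at most $d$. For a finite group $H\subset\mathrm{GL}(V)$, Molien's formula gives $\dim\mathcal P_d^H/\dim\mathcal P_d\to1/|H|$ as $d\to\infty$. Suppose that $T<(N!)^{M-1}$. Then for large $d$ some nonzero $p\in\mathcal P_d^{S_N}$ is orthogonal to all the $\mathcal P_d^{H_t}$ in $L^2$ of the unit ball of $V$.

The groups $H_t$ now preserve this ball, so averaging over $H_t$ is an orthogonal projector in $L^2$. The average of $p$ lies in $\mathcal P_d^{H_t}$ and hence vanishes. Thus $p$ is orthogonal to all $H_t$-invariant functions, for every $t$, and cannot be approximated.

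**3. Bounded condition numbers.** Let $K$ be the set of $X$ whose rows lie in the unit ball of $\mathbb R^M$. Under $\mu$ the rows are independent and uniformly distributed. Fix $t$. Let $a$ be the first column of $A_t$ and $v$ the first row of $A_t^{-1}$, so that $|a||v|\le\kappa$.

Inscribe in the ball of radius $1/2$ a cube with one edge parallel to $a$. It occupies a fraction $\theta=\theta(M)$ of the unit ball. Cut it by hyperplanes orthogonal to $a$ into $m=\lceil2\kappa\rceil$ equal slabs, and let $N_j$ be the number of rows in the $j$-th slab.

Permute the entries of the first column of $XA_t$ among rows lying in the same slab. This moves a row $x_n$ by a vector $\langle a,x_{n'}-x_n\rangle v$ of length at most $\kappa/m\le1/2$, so the result stays in $K$. Since $M\ge2$, these permutations lie in different cosets of $S_N$ in $H_t$. Hence
$$n_t(X)/N!\ \ge\ \prod_jN_j!\ \ge\ 2^Z,\qquad Z=\sum_j\max(N_j-1,0).$$

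Condition on the first $\lfloor N/2\rfloor$ rows. Suppose that $\ell$ of them lie in the cube and that they occupy $\ell'$ slabs. Each of the remaining rows independently falls into one of these slabs with probability $\theta\ell'/m$, and then adds one to $Z$. Put $\beta=\theta N/(4m)\le1/8$. The conditional expectation of $2^{-Z}$ is at most
$$2^{-(\ell-\ell')}\Big(1-\frac{\theta\ell'}{2m}\Big)^{N/2}\le2^{-(\ell-\ell')}e^{-\beta\ell'}\le e^{-\beta\ell}.$$
The variable $\ell$ is binomial. Using $1-e^{-\beta}\ge\beta/2$, $\lfloor N/2\rfloor\ge N/3$ and $m\le3\kappa$, we find
$$\int_K\frac{N!}{n_t}\,d\mu\le\Big(1-\frac{\theta\beta}2\Big)^{N/3}\le\exp\Big(-\frac{\theta^2N^2}{72\kappa}\Big).$$
Lemma 4.1 now gives the claim.

**4. The construction.** We choose the directions at random, as is done for distortion bounds in [9]. For a unit vector $v$ and a uniformly random unit vector $a$, we have $\mathbb P(|\langle a,v\rangle|\le2\epsilon)\le c\epsilon$ with $c=c(M)\ge1$. Put $\epsilon=1/(8cN^2)$. Take an $\epsilon$-net in the unit sphere with at most $(3/\epsilon)^M$ points. Let $s$ be the least integer exceeding $M\log_2(3/\epsilon)$, and draw $T=sN^2$ independent vectors $a_t$.

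For a point $v$ of the net, the probability that $|\langle a_t,v\rangle|\le2\epsilon$ for at least $s$ indices is at most
$$\binom Ts(8N^2)^{-s}\le(e/8)^s<2^{-s}.$$
So for some choice of the $a_t$ this happens at no point of the net. Then every unit vector $v$ satisfies $|\langle a_t,v\rangle|\le\epsilon$ for fewer than $s$ indices.

Consequently, (4.2) fails for at most $b=s\binom N2<T/2$ indices, and the proof of Theorem 4.2 applies. The matrices (2.2) with $k=1$ have condition number $O(1/\epsilon)$, with a constant depending only on $M$. ∎

## 5 Discussion

The two roles of Weyl's number $N$ behave in opposite ways. The number $r$ of vectors that a neuron must receive is $\min(N,M)$, whatever the group. The number $k$ of vectors that must enter one invariant is at most $2\rho+1$, whatever the dimensions. Both statements concern linear layers of the form $X\mapsto XA$. If $W$ is reducible and its components may be mixed by different matrices, fewer copies can suffice.

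The results for $S_N$ have a dual reading as a Cramér–Wold theorem for bounded random point clouds. By Theorem 4.2, the law of such a cloud is determined by the laws of $2NM+1$ fixed $M$-tuples of its sorted projections. By Proposition 3.1 and the Hahn–Banach theorem, it need not be determined by the laws of all $r$-tuples when $r<\min(N,M)$.

As in Kolmogorov's theorem, our outer functions are only known to be continuous, and we make no claim about approximation rates. Theorem 4.3 shows that the economy in projections is paid for in conditioning. For fixed $M$, it identifies the least number of terms as $\Theta(N)$. It also places the condition number needed for an exact family of polynomial size between the orders $N^2/\log N$ and $N^2$. We have not determined how the least number of terms depends on $M$, or whether the exponent $1-1/M$ in Proposition 4.1 is optimal.

## References

Statement numbers in [1] refer to the arXiv version of April 2018.

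1. D. Yarotsky. Universal approximations of invariant maps by neural networks. arXiv:1804.10306; *Constr. Approx.* 55 (2022), 407–474.
2. H. Weyl. *The Classical Groups.* Princeton University Press, 1946.
3. M. Losik, P. Michor, V. Popov. On polarizations in invariant theory. *J. Algebra* 301 (2006), 406–424.
4. G. Schwarz. When polarizations generate. arXiv:math/0609078.
5. J. Draisma, G. Kemper, D. Wehlau. Polarization of separating invariants. *Canad. J. Math.* 60 (2008), 556–571.
6. M. Domokos, E. Szabó. Helly dimension of algebraic groups. arXiv:0911.0404.
7. M. Zaheer et al. Deep sets. *NeurIPS*, 2017.
8. R. Balan, N. Haghani, M. Singh. Permutation invariant representations with applications to graph deep learning. arXiv:2203.07546.
9. N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.
10. J. Matoušek, A. Přívětivý, P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM J. Discrete Math.* 22 (2008).
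11. N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
12. N. Dym, S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.* 25 (2025), 375–415.
13. V. Lin, A. Pinkus. Fundamentality of ridge functions. *J. Approx. Theory* 75 (1993), 295–311.
14. M. Pacini, G. Santin, B. Lepri, S. Trivedi. On universality classes of equivariant networks. arXiv:2506.02293.
15. F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* 4 (1938), 300–322.
16. A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114 (1957), 953–956.
17. Y. Sternfeld. Dimension, superposition of functions and separation of points, in compact metric spaces. *Israel J. Math.* 50 (1985), 13–53.
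18. A. Onishchik, E. Vinberg. *Lie Groups and Algebraic Groups.* Springer, 1990.
19. G. Bredon. *Introduction to Compact Transformation Groups.* Academic Press, 1972.
20. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
21. L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.
22. A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8 (1999), 143–195.

## A Proof of Lemma 4.1

The proof repeats the dimension count used for orthogonal matrices, with dimension replaced by the Murray–von Neumann trace of a measure-preserving action. We derive the properties of this trace that we need.

Work in the complex space $L^2(K,\mu)$, extending functions by zero outside $K$. The operator
$$E_tu(X)=\frac1{n_t(X)}\sum_{h\in H_t}u(hX),\qquad X\in K,$$
is the orthogonal projector onto the functions constant on the sets $H_tX\cap K$. Indeed, $H_t$ preserves both volume and $n_t$. Let $E_0$ be the average over $S_N$. Then $E_0E_t=E_tE_0=E_t$.

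Let $H$ be the countable group generated by the $H_t$. Every operator in the unital algebra generated by $E_0,\dots,E_T$ is a finite sum
$$Lu(X)=\sum_{h\in H}c_h(X)u(hX),$$
where $c_h$ is bounded, measurable, and vanishes outside $K\cap h^{-1}K$. Put $\tau(L)=\int c_{\rm id}\,d\mu$. Choose $\xi\in V$ with $h^\top\xi\ne\xi$ for all $h\in H\setminus\{\mathrm{id}\}$, and let $e_\lambda(X)=e^{i\lambda\langle\xi,X\rangle}$. By the Riemann–Lebesgue lemma,
$$\tau(L)=\lim_{\lambda\to\infty}\langle Le_\lambda,e_\lambda\rangle.\tag{A.1}$$
So $\tau$ is well defined and nonnegative on positive operators. A change of variables in
$$\tau(LL')=\sum_h\int c_h(X)\,c'_{h^{-1}}(hX)\,d\mu$$
shows that $\tau(LL')=\tau(L'L)$. We have $\tau(E_0)=1/N!$ and $\tau(E_t)=\int n_t^{-1}d\mu$. It thus remains to prove that $\tau(E_0)\le\sum_{t=1}^T\tau(E_t)$.

Put $S=\frac1T\sum_{t=1}^TE_t$ and $P=1-S$, so that $0\le P\le1$. By exactness and the open mapping theorem, there is a constant $C'$ with the following property: every continuous invariant $u$ on $K$ with $|u|\le1$ equals $\sum_tu_t$, where $E_tu_t=u_t$ and $|u_t|\le C'$. For $j\ge1$ it follows that
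$$\langle P^ju,u\rangle=\sum_t\langle E_tP^ju,u_t\rangle\le C'\sum_t\|E_tP^ju\|\le C'T\,\langle SP^{2j}u,u\rangle^{1/2}\le\frac{C'T}{\sqrt{2j}}.$$
Here we used the Cauchy–Schwarz inequality and the bound $s(1-s)^{2j}\le1/(2j)$ on $[0,1]$. Taking $u=E_0e_\lambda$ and applying (A.1), we obtain
$$\tau(E_0P^jE_0)\to0\qquad(j\to\infty).\tag{A.2}$$

Now let $\Sigma_j=1+P+\dots+P^{j-1}\ge0$. Since $E_0S=SE_0=S$, we have
$$E_0-E_0P^jE_0=1-P^j=S\Sigma_j.$$
The inequality $E_t\le TS$ gives
$$\|E_t\Sigma_jE_t\|=\|\Sigma_j^{1/2}E_t\Sigma_j^{1/2}\|\le T\|S\Sigma_j\|\le T,$$
so $E_t\Sigma_jE_t\le TE_t$. Therefore
$$\tau(E_0)-\tau(E_0P^jE_0)=\tau(S\Sigma_j)=\frac1T\sum_{t=1}^T\tau(E_t\Sigma_jE_t)\le\sum_{t=1}^T\tau(E_t).$$
Letting $j\to\infty$ and using (A.2) proves the lemma. ∎
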